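# A SUM RULE FOR HETEROGENEOUS AND HYBRID LEARNING IN ZERO-SUM GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the differential equations of heterogeneous and hybrid learning in finite zero-sum games, played by two players or by two teams on a bipartite network. To each rule in a class of smooth, integrable learning rules we attach one number, its *damping index*. The index depends on a bound $R$ on the payoff differences met during play. If the indices of the two sides have a positive sum, every interior trajectory that obeys the bounds approaches the set of rest points. If the sum is negative, some zero-sum network game has a periodic orbit that obeys the bounds. This converse assumes that one rule is nonlinear in the payoffs and that finite bounds are imposed only on unregularized rules.

For the replicator, logit and imitative logit schemes, two players suffice. In particular, a replicator learner of speed $a$ facing a logit learner of speed $b$ has the exact threshold $aR=2b$, at every temperature. For two players who each mix the replicator with a smoothed or exact best response, the condition $a_1R_1+a_2R_2<2(b_1+b_2)$ makes the duality gap decay exponentially, down to the order of the smoothing error. The rate does not depend on the size of the game.

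## 1 INTRODUCTION

An attacker and a defender have no reason to run the same algorithm. Zhu, Tembine and Başar [15, 16] therefore proposed *heterogeneous* learning, in which the players use different schemes, and *hybrid* learning, in which each player switches among several. They showed that hybrid learning is described by a weighted sum of the ordinary differential equations (ODEs) of the pure schemes. In their $2\times2$ security game, which is strategically zero-sum, two replicator learners cycle. The simulated play converges when one player changes to Boltzmann-Gibbs (B-G, or logit) learning, and also when both mix the two schemes.

Their analysis of such games is planar, and it leaves open what happens with more actions or more players. The difficulty is that the two schemes are stable for different reasons. The replicator conserves a relative entropy, while B-G learning decreases a regularized duality gap. Neither argument applies when the schemes meet.

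In this paper, we show that the outcome is governed by a sum of two numbers, one for each side. Best responding supplies damping, and imitation consumes it. The surplus of one side can pay for the deficit of the other. When it falls short, a periodic orbit exists in some finite zero-sum game.

### 1.1 Related Work

Convergence in zero-sum games is known when both players use best responses [7] or perturbed best responses [5]. Learning on separated time scales is treated in [10, 15].

The Lyapunov functions of Hofbauer and Sandholm [6] led to the theory of $\delta$-passivity of Fox and Shamma [4], and our function $S$ is the storage function of that theory. Cones of $\delta$-passive hybrid rules are given in [3]. The replicator is not $\delta$-passive [13], and belongs to a different passivity class [2]. Jeng and Martins [8] cover hybrids with an imitative part through counterclockwise dissipativity, which for static payoffs requires a potential game. Our Lyapunov function combines the $\delta$-passive and the counterclockwise supply rates. Trading an excess of passivity against a shortage is a classical idea in control [14].

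In the converse direction, Mabrok and Shamma [11] destabilize non-passive dynamics with payoffs that have dynamics of their own. Abdelraouf, Gupta and Shamma [1] prove that passivity of a linear filter is necessary for local stability of higher-order replicator dynamics in all contractive games. Our games are static, bilinear and zero-sum, and our obstruction is nonlinear. The construction uses a power balance between harmonics of the kind found by Manley and Rowe [12]. Enlarging the dimension to make a stability test exact also appears in the work of Kharitenko and Scherer [9].

### 1.2 Contribution

For rules that satisfy (A1)–(A3) of Section 3, we define the damping index $\nu(R)$ and prove the following.

- **The sum rule.** If $\nu_1+\nu_2>0$, interior play that obeys the payoff bounds approaches the set of rest points in every zero-sum network game (Theorem 1). If $\nu_1+\nu_2<0$, some such game has a periodic orbit that obeys the bounds. This second statement requires that one rule be nonlinear in the payoffs and that finite bounds be imposed only on unregularized rules (Theorem 2).
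- **Two players.** For any two of the smooth pure schemes of [16], the same threshold is exact in two-player zero-sum games. The periodic orbits also exist for hybrids of these schemes, whenever the weighted pure indices have a negative sum (Theorem 3).
- **Convergence of hybrids.** Two players who each mix the replicator with a smoothed best response reach an approximate equilibrium exponentially fast when the weighted indices have a positive sum. Under a stronger condition, replicator/B-G hybrids approach their rest points exactly (Theorem 4).

All results concern the ODEs. The bound $R$ applies to payoff differences along the trajectory, and the matrices in our counterexamples may have larger entries. We do not claim that the periodic orbits are attracting, and we do not decide the case of a zero sum.

### 1.3 Organization of the Paper

Section 2 describes the games. Section 3 introduces the learning rules and computes their indices. Section 4 proves the main results. Section 5 applies them to a security network, and Section 6 concludes. Table 1 collects the notation.

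## 2 ZERO-SUM GAMES BETWEEN TWO SIDES

**Table 1** Table of Notations

| Symbol | Meaning |
|---|---|
| $\Delta,\ \Delta^\circ$ | Simplex of mixed strategies and its relative interior |
| $E$ | Vectors whose entries sum to zero |
| $\operatorname{sp}(p)$ | Spread $\max_kp_k-\min_kp_k$ of a payoff vector |
| $r_k$ | Excess payoff $p_k-\langle x,p\rangle$ |
| $p^0(x)$ | Payoff vector that holds the strategy $x$ at rest |
| $S,\ C,\ D$ | Storage, correlation and dissipation of a rule |
| $\rho,\ \nu(R)$ | Damping ratio $D/C$ and damping index |
| $a,\ b,\ c$ | Rates of replicator, B-G and imitative B-G learning |

There are two sides, each consisting of finitely many players with finitely many actions. Every player of side 1 plays a zero-sum matrix game with every player of side 2, and each player uses one mixed strategy in all of her games. We stack the strategies of the two sides as $\mathbf x$ and $\mathbf y$, and the pairwise matrices as a block matrix $A$. The stacked payoff vectors are then
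$$\mathbf p=A\mathbf y,\qquad \mathbf q=-A^{\mathsf T}\mathbf x. \tag{1}$$
We call this a *zero-sum network game*. With one player on each side, it is a two-player zero-sum game. If payoffs depend on an i.i.d. state, as in [16], then $A$ is the expected matrix.

**Definition 1** *Let $R_1,R_2\in(0,\infty]$. A trajectory is $(R_1,R_2)$-bounded if the payoff vector of each player of side $i$ has spread at most $R_i$ at all times. A trajectory settles if its velocity tends to zero, so that all its limit points are rest points.*

In a two-player game whose entries lie in an interval of length $R$, every trajectory is $(R,R)$-bounded.

## 3 LEARNING IN ZERO-SUM GAMES

### 3.1 Learning Rules

A player with strategy $x$ and payoff vector $p$ follows $\dot x=V(x,p)$. We use three assumptions.

**(A1)** $V=\nabla_pS_0$, where $S_0$ is smooth on $\Delta\times\mathbb R^n$, real-analytic in $p$, and unchanged when a constant is added to all payoffs. Moreover, $V_k\ge0$ when $x_k=0$.

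**(A2)** For $x\in\Delta^\circ$, the Hessian of $S_0(x,\cdot)$ is positive definite on $E$, and $S_0(x,\cdot)$ has a minimizer $p^0(x)\in E$.

**(A3)** $p^0=\nabla h$ for a bounded function $h$ on $\Delta^\circ$.

We call the rule *unregularized* if $p^0=0$. By (A1), interior trajectories remain interior. Define
$$S=S_0(x,p)-S_0(x,p^0(x)),\qquad C=\langle p-p^0(x),V\rangle,\qquad D=-\langle\nabla_xS,V\rangle .$$
Convexity gives $C\ge S\ge0$, and $C>0$ exactly when $V\ne0$. Since $p^0(x)$ is a minimizer,
$$\nabla_xS(x,p)=\nabla_xS_0(x,p)-\nabla_xS_0(x,p^0(x)). \tag{2}$$
Along any trajectory,
$$\dot S=\langle\dot x,\dot p\rangle-D. \tag{3}$$

**Definition 2** *The damping ratio of a rule is $\rho=D/C$. Its damping index is*
$$\nu(R)=\inf\{\rho(x,p):\ x\in\Delta^\circ,\ \operatorname{sp}(p)\le R,\ V(x,p)\ne0\}.$$

The condition $\nu(\infty)\ge0$ says that the rule is $\delta$-passive with storage $S$. Multiplying a rule by a positive speed multiplies its index by that speed.

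### 3.2 Learning Schemes

When payoffs are learned faster than strategies, the schemes $\mathcal L_1$ and $\mathcal L_4$ of [16] lead to the replicator dynamics. The scheme $\mathcal L_2$ leads to the B-G dynamics, and $\mathcal L_3$ to the imitative B-G dynamics. Fix a temperature $\epsilon>0$, which may depend on the player. A hybrid of these schemes follows
$$\dot x_k=a\,x_kr_k+b\left(\frac{e^{p_k/\epsilon}}{\sum_le^{p_l/\epsilon}}-x_k\right)+c\,x_k\left(\frac{e^{p_k/\epsilon}}{\sum_lx_le^{p_l/\epsilon}}-1\right). \tag{4}$$
The constants $a,b,c\ge0$ are not all zero. They absorb the learning weights, the activity probability and any normalization of the payoffs. The rule is *pure* if only one of them is positive.

The rule (4) satisfies (A1) and (A2) with
$$S_0=\frac a2\sum_kx_kr_k^2+b\Big(\epsilon\log\sum_ke^{p_k/\epsilon}-\langle x,p\rangle\Big)+c\Big(\epsilon\log\sum_kx_ke^{p_k/\epsilon}-\langle x,p\rangle\Big).$$
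Pure rules also satisfy (A3). The replicator and imitative B-G rules are unregularized, and the B-G rule has $h=\epsilon\sum_kx_k\log x_k$. Proper hybrids need not satisfy (A3). The nonsmooth scheme $\mathcal L_5$ is treated in Section 4.5.

Let
$$\psi(s)=\frac{e^{s/\epsilon}-1}{s/\epsilon}-1 .$$
This function is increasing, and $\psi(0)=0$.

**Lemma 1** *For any number $n\ge2$ of actions and finite $R$, the indices of the pure replicator, B-G and imitative B-G rules are $-aR/2$, $b$ and $-c\,\psi(R)$, respectively.*

*Proof:* We may take unit speeds. For the replicator, $C=\sum x_kr_k^2$ and $D=-\frac12\sum x_kr_k^3$, with $r_k\le R$. For the B-G rule, (2) gives $\nabla_xS=-(p-p^0)$, so $D=C$.

For the imitative rule, put $s_k=p_k-\epsilon\log\sum_lx_le^{p_l/\epsilon}\le R$. Then $V_k=x_k(e^{s_k/\epsilon}-1)$, and
$$C=\sum_kV_ks_k,\qquad D=-\sum_kV_ks_k\psi(s_k),\qquad V_ks_k\ge0 .$$
This gives the lower bounds for the two imitative rules. Both bounds are approached at $p=(R,0,\dots,0)$ as $x_1\to0$. ■

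## 4 MAIN RESULTS

In Theorems 1 and 2, all players of side $i$ use a rule $V_i$ that satisfies (A1)–(A3). We write $\nu_i$ for its index at $R_i$.

### 4.1 Convergence when the sum is positive

**Theorem 1** *If $\nu_1+\nu_2>0$, then in every zero-sum network game every interior $(R_1,R_2)$-bounded trajectory settles.*

*Proof:* Let $\mathbf S_i,\mathbf C_i,\mathbf D_i,\mathbf h_i$ be the sums of $S,C,D,h$ over side $i$. By (1), we have $\langle\dot{\mathbf x},\dot{\mathbf p}\rangle+\langle\dot{\mathbf y},\dot{\mathbf q}\rangle=0$. Hence (3) and (A3) give
$$\frac d{dt}(\mathbf S_1+\mathbf S_2)=-\mathbf D_1-\mathbf D_2,\qquad \frac d{dt}\big(\mathbf x^{\mathsf T}A\mathbf y-\mathbf h_1+\mathbf h_2\big)=\mathbf C_1-\mathbf C_2 . \tag{5}$$
The second identity transfers damping from one side to the other. Put
$$\mathcal E=\mathbf S_1+\mathbf S_2+\frac{\nu_1-\nu_2}2\big(\mathbf x^{\mathsf T}A\mathbf y-\mathbf h_1+\mathbf h_2\big).$$
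Since $\mathbf D_i\ge\nu_i\mathbf C_i$,
$$\dot{\mathcal E}\le-\frac{\nu_1+\nu_2}2(\mathbf C_1+\mathbf C_2).$$
The function $\mathcal E$ is bounded below, so each player's $C$ is integrable in time.

Payoffs stay in a compact set and $S_0$ is smooth. For a large constant $\Lambda$ we therefore have
$$C\ge S\ge S_0(x,p)-S_0(x,p-V/\Lambda)\ge|V|^2/(2\Lambda).$$
Thus the velocity is square integrable. It is also Lipschitz in time, so it tends to zero. ■

The proof allows different rules within a side, with $\nu_i$ the smallest of their indices.

### 4.2 Periodic responses

For the converse, we drive many learners with fast periodic payoffs. These payoffs come from a zero-sum coupling if one complex equation holds at each harmonic. We show that all these equations can be solved when $\rho_1+\rho_2$ takes both signs.

We work with *units*, which will be players in Section 4.3 and single actions in Section 4.4. A unit of side $i$ has a state in an open subset $X_i$ of an affine space with direction space $E_i$. Its rule $V_i=\nabla_pS_0$ is smooth and satisfies (A2) on $X_i\times E_i$. We fix open convex sets $P_i\subset E_i$ of allowed payoffs. A point $(x,p)$ is *admissible* if $p$ and $p^0(x)$ are distinct elements of $P_i$. In this subsection we assume the following.

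**(H1)** The sum $\rho_1+\rho_2$ takes both signs on pairs of admissible points.

**(H2)** For one side $i$ and some $x$ with $p^0(x)\in P_i$, the map $V_i(x,\cdot)$ is real-analytic and not affine.

Functions of $\theta$ are $2\pi$-periodic. We write $\operatorname{av}$ for the average over a period, $\hat u(m)=\operatorname{av}(ue^{-\mathrm im\theta})$ for Fourier coefficients, and $*$ for the conjugate transpose.

Fix a base point $x_0$ and a continuous input $u(\theta)$. Its *response* consists of a mean-zero periodic function $\xi$ and a constant offset $f$ such that
$$\xi'=V(x_0+\eta\xi,\ f+u). \tag{6}$$
For $\eta>0$, the function $x(t)=x_0+\eta\xi(t/\eta)$ then solves $\dot x=V(x,f+u(t/\eta))$.

At $\eta=0$ the response is unique, because $f$ must minimize the strictly convex, coercive function $\operatorname{av}S(x_0,f+u)$. The linearization of (6) there is $(\xi,f)\mapsto\xi'-Q(\theta)f$, with $Q(\theta)$ positive definite. It maps mean-zero $C^1$ functions and constants isomorphically onto $C^0$. By the implicit function theorem, the response is a smooth function of $(u,\eta)$ for $u$ near any compact set of inputs and $\eta$ near zero.

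A *probe* consists of a side $i$, a base point, and a mean-zero trigonometric polynomial $u$. We require that, at $\eta=0$, the payoff $f+\tau u$ in the response to $\tau u$ stay in $P_i$ for every $\tau\in[0,1]$. Every sufficiently small $u$ gives a probe when $p^0(x_0)\in P_i$. The *spectrum* of a probe is
$$z_m(\eta)=2\,\hat u(m)^*\,\widehat{\xi'}(m),\qquad m\ge1 .$$
It vanishes beyond the degree of $u$.

Let $C[u]$ and $D[u]$ be the averages of $C$ and $D$ along the response at $\eta=0$, and let $\rho[u]=D[u]/C[u]$. Averaging the derivative of $S$ along (6) gives $\operatorname{av}\langle u',\xi'\rangle=\eta\operatorname{av}D$. Parseval's identity therefore yields
$$\sum_m\operatorname{Re}z_m(0)=C[u],\qquad \sum_mm\operatorname{Im}z_m(\eta)=\eta D[u]+o(\eta). \tag{7}$$

Two operations on probes leave the offset at $\eta=0$ unchanged.

- The *reversal* $u(-\theta)$ conjugates $z_m(0)$. For even $u$, it follows that $z_m(0)$ is real and $\operatorname{Im}z_m(\eta)=O(\eta)$.
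- The *dilation* $u(k\theta)$ moves $z_m(0)$ to the index $km$. It preserves $C[u]$ and $D[u]$.

**Lemma 2** *If $(x_0,p)$ is admissible, there are even probes with $\rho[u]$ arbitrarily close to $\rho(x_0,p)$.*

*Proof:* Write $p^0=p^0(x_0)$. Take a symmetric arc of normalized length $\delta$. Let $\chi$ be a Fejér mean of its indicator, within $\delta^2$ of the indicator in $L^1$. Then $\chi$ is even and $0\le\chi\le1$. Set $u=(\chi-\operatorname{av}\chi)(p-p^0)$.

The payoff in the response to $\tau u$ has the form $f'+\tau\chi(p-p^0)$, with $f'$ constant. Near $p^0$, the monotone map $f'\mapsto\operatorname{av}V(x_0,f'+\tau\chi(p-p^0))$ differs from $V(x_0,f')$ by $O(\delta)$. Its zero is thus $f'=p^0+O(\delta)$. For small $\delta$ the payoff stays near the segment $[p^0,p]\subset P_i$, so $u$ is a probe.

By (2), both $C$ and $D$ vanish to second order at $p^0$. Hence $C[u]=\delta C(x_0,p)+O(\delta^2)$ and $D[u]=\delta D(x_0,p)+O(\delta^2)$. ■

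By (7), every probe satisfies $\sum m\operatorname{Im}z_m(0)=0$. For a nonlinear rule, this is the only such relation.

**Lemma 3** *Let $K\ge3$ and $\mu\in\mathbb R^K$. If $\sum_m\mu_m\operatorname{Im}z_m(0)=0$ for every probe of degree at most $K$, then $\mu_m=m\mu_1$ for all $m$.*

*Proof:* Use the base point of (H2). Let $k\ge3$ be the least order, beyond the second, at which a derivative of $S(x_0,\cdot)$ at $p^0$ is nonzero. Choose a direction $e$ along which that derivative does not vanish.

Take $u=\delta\phi e$, where $\phi$ is a real mean-zero trigonometric polynomial of degree at most $K$. Then $f=p^0+O(\delta^2)$, and
$$\langle e,\xi'\rangle=\text{const}+\kappa_1\delta\phi+\kappa_2\delta^{k-1}\phi^{k-1}+O(\delta^k),\qquad\kappa_2\ne0 .$$
The linear term contributes only to the real part of the spectrum. Letting $\delta\to0$, we obtain
$$\sum_{m=1}^K\mu_m\operatorname{Im}\Big(\hat\phi(-m)\,\widehat{\phi^{k-1}}(m)\Big)=0 .$$
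Put $\mu_{-m}=-\mu_m$ and symmetrize. This gives
$$\sum_{m_1+\dots+m_k=0}(\mu_{m_1}+\dots+\mu_{m_k})\,\hat\phi(m_1)\cdots\hat\phi(m_k)=0,$$
where $0<|m_j|\le K$. Distinct monomials in the Fourier coefficients and their conjugates are linearly independent. So $\sum\mu_{m_j}=0$ whenever $\sum m_j=0$.

Shorter tuples may be padded with pairs $(1,-1)$. If $k$ is odd, we get $\mu_{m+1}=\mu_m+\mu_1$. If $k$ is even, we get $\mu_{m+1}-\mu_m=\mu_2-\mu_1$ and $\mu_3=3\mu_1$. The claim follows in both cases. ■

Put $s_1=1$ and $s_2=-1$. The *signed spectrum* of a probe of side $i$ is the vector with entries $s_i\operatorname{Re}z_m+\mathrm i\operatorname{Im}z_m$.

**Lemma 4** *There are an integer $K$ and finitely many probes of degree at most $K$ whose signed spectra positively span $\mathbb C^K$ for all small $\eta>0$. For each side and each $m\le K$, the list contains a nonzero probe $e_i\cos m\theta$.*

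*Proof:* We first choose the probes. By (H1) and Lemma 2, there are even probes $u_i^\pm$ of side $i$ and a number $\gamma>0$ with
$$\pm\big(\rho[u_1^\pm]+\rho[u_2^\pm]\big)\ge\gamma. \tag{8}$$
Let $K_0$ bound their degrees. For each side, fix a nonzero probe $e_i\cos\theta$, and let $B=\max_i|\rho[e_i\cos\theta]|$.

Let $\mathcal F$ be the set of positive integers whose prime factors are at most $K_0$, each with exponent less than $j$. For each $m\le K_0$, we have $|m\mathcal F\,\triangle\,\mathcal F|/|\mathcal F|\to0$ as $j\to\infty$. In view of (7), we can fix $\mathcal F$ so that
$$\left|\frac1{|\mathcal F|}\sum_{k\in\mathcal F}\Big(\frac1{C[u]}\sum_{m\le K_0}\ell_{km}z_m(0)-\ell_k\Big)\right|\le\frac\gamma4 \tag{9}$$
for each of the four probes $u=u_i^\pm$ and every real sequence with $|\ell_m|\le B$.

Set $K=\max(3,K_0\max\mathcal F)$. Our list consists of:

1. the dilations $u_i^\pm(k\theta)$ for $k\in\mathcal F$;
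2. the probes $e_i\cos m\theta$ for $m\le K$;
3. finitely many probes whose vectors $\operatorname{Im}z(0)$ span those of all probes of degree at most $K$, together with their reversals.

Suppose that the claim fails along a sequence $\eta\to0$. For each such $\eta$ there is a unit vector $(\lambda,\mu)\in\mathbb R^{2K}$ with
$$s_i\sum_m\lambda_m\operatorname{Re}z_m(\eta)+\sum_m\mu_m\operatorname{Im}z_m(\eta)\ge0 \tag{10}$$
for every listed probe of side $i$.

Apply (10) to the second group, for both sides. By (7),
$$|\lambda_m|\le(B+o(1))\,\eta\,|\mu_m|/m .$$
Along a subsequence, $\mu$ thus tends to a nonzero limit and $\lambda/\eta$ tends to a limit $\ell$. By the third group and Lemma 3, the limit of $\mu$ is proportional to $(1,2,\dots,K)$. After a positive rescaling, $\mu_m\to\sigma m$ with $\sigma=\pm1$, and $|\ell_m|\le B$.

Probes in the first group are even, so $\operatorname{Im}z_m(\eta)=O(\eta)$ for them. Dividing (10) by $\eta$ and using (7), we find
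$$s_i\sum_m\ell_mz_m(0)+\sigma D[u]\ge0 .$$
Divide by $C[u]$ and average over the dilations of $u_i^{-\sigma}$. By (9),
$$\frac{s_i}{|\mathcal F|}\sum_{k\in\mathcal F}\ell_k+\sigma\rho[u_i^{-\sigma}]\ge-\frac\gamma4,\qquad i=1,2 .$$
Adding these inequalities gives $\sigma(\rho[u_1^{-\sigma}]+\rho[u_2^{-\sigma}])\ge-\gamma/2$. This contradicts (8). ■

Next we replace real weights by numbers of units. We also allow a small disturbance, which will absorb the error made in passing to a finite game. For stacked periodic states $x,y$ and a real matrix function $G(\theta)$, define
$$u_\infty(\theta)=\operatorname{av}_\varphi G(-\varphi)\,y(\theta+\varphi),\qquad v_\infty(\theta)=-\operatorname{av}_\varphi G(\varphi)^{\mathsf T}x(\theta+\varphi). \tag{11}$$

**Lemma 5** *There are $\eta,\delta>0$, finitely many units on each side, and a closed ball $\mathcal B\subset\mathbb C^K$ with the following property. To each $\zeta\in\mathcal B$ and each continuous periodic $d=(d_1,d_2)$ with $\|d\|_\infty\le\delta$, one can continuously assign nonconstant periodic states $x,y$, offsets $f_1,f_2$, and mean-zero trigonometric polynomials $u,v,G$ of degree at most $K$, such that:*

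*(i) Unit by unit, $x'=\eta V_1(x,f_1+u+d_1)$ and $y'=\eta V_2(y,f_2+v+d_2)$. The states and payoffs in these equations stay in fixed compact subsets of $X_i$ and $P_i$. All the assigned objects are uniformly bounded in $C^1$.*

*(ii) Let $\mathcal R(\zeta,d)$ be any continuous map whose values are equi-Lipschitz disturbances of norm at most $\delta$. Then there is a pair $(\zeta,d)$ at which $d=\mathcal R(\zeta,d)$, $u=u_\infty$ and $v=v_\infty$.*

*Proof:* Let $u_1,\dots,u_J$ be the probes of Lemma 4, and fix a small $\eta>0$. Let $Z_j(\tau)$ be the signed spectrum of $\tau u_j$. Put
$$H=2\sum_j\max_{0\le\tau\le1}|Z_j(\tau)|,\qquad\mathcal B=\{\zeta:|\zeta|\le H+1\}.$$
By positive spanning, the linear map $t\mapsto\sum t_jZ_j(1)$ is onto and has a strictly positive null vector. Hence there is an affine map $t(\zeta)$ with $\sum t_j(\zeta)Z_j(1)=\zeta$ and $t_j\ge1$ on $\mathcal B$. Choose an integer $M$ that bounds all $t_j$ on $\mathcal B$.

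Take $M$ units for each probe $j$. Give the $l$-th of them the input $\tau_{jl}u_j$, where
$$\tau_{jl}=\min\{1,\max\{0,t_j(\zeta)-l+1\}\}.$$
Stack these inputs as $u$ on side 1 and $v$ on side 2. Define the states and offsets by the responses to $u+d_1$ and $v+d_2$. Let $Z(\zeta,d)$ be the sum of the signed spectra, computed from these responses and the undisturbed inputs.

At most one unit for each $j$ has a fractional input, so $|Z(\zeta,0)-\zeta|\le H$. For small $\delta$, continuity gives $|Z(\zeta,d)-\zeta|\le H+1$ and keeps the states and payoffs in compact subsets of $X_i$ and $P_i$. Each probe $e_i\cos m\theta$ is present at full strength. Therefore $\hat x(m)$ and $\hat y(m)$ stay away from zero for $1\le m\le K$.

With all Fourier coefficients taken at $m$, define
$$G_m=\frac{\hat u\hat y^*}{|\hat y|^2}-\frac{\hat x\hat v^*}{|\hat x|^2}\Big(I-\frac{\hat y\hat y^*}{|\hat y|^2}\Big),\qquad G(\theta)=2\operatorname{Re}\sum_{m=1}^KG_me^{\mathrm im\theta}.$$
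This completes the assignment and proves (i).

We always have $G_m\hat y=\hat u$. The $m$-th entry of $Z$ equals $(2\mathrm im/\eta)(\hat u^*\hat x+\hat y^*\hat v)$. When it vanishes, we also have $G_m^*\hat x=-\hat v$. Thus $Z=0$ implies $u=u_\infty$ and $v=v_\infty$.

Finally, the map $(\zeta,d)\mapsto(\zeta-Z(\zeta,d),\mathcal R(\zeta,d))$ sends the closed convex set $\mathcal B\times\{\|d\|_\infty\le\delta\}$ continuously into a compact subset of itself. Schauder's theorem gives a fixed point, which proves (ii). ■

### 4.3 Periodic orbits when the sum is negative

**Theorem 2** *Assume that at least one of $V_1,V_2$ is not affine in $p$. Assume also that, for each $i$, either $V_i$ is unregularized or $R_i=\infty$. If $\nu_1+\nu_2<0$, then some zero-sum network game has a nonconstant, interior, $(R_1,R_2)$-bounded periodic orbit.*

*Proof:* Let the units be players, with $P_i=\{p\in E:\operatorname{sp}(p)<R_i\}$. Then (H2) holds. By continuity, $\rho_1+\rho_2$ is negative at some pair of admissible points.

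Each $\rho_i$ is also positive somewhere. To see this, hold $p\in P_i$ constant and start at an interior $x$ with $V_i(x,p)\ne0$. Then $C$ is the time derivative of the bounded function $\langle p,x\rangle-h(x)$, so $S\le C$ is integrable. Since $S$ is initially positive, it must decrease at some time, and $D>0$ there by (3). Hence (H1) holds.

Let $\theta_k=2\pi k/N$. Define $u_N,v_N$ by replacing the averages in (11) with averages over $\varphi=\theta_1,\dots,\theta_N$. The map
$$\mathcal R=(u_N-u_\infty,\ v_N-v_\infty)$$
has equi-Lipschitz values of size $O(1/N)$. For large $N$, Lemma 5 therefore gives a periodic solution of
$$x'=\eta V_1(x,f_1+u_N),\qquad y'=\eta V_2(y,f_2+v_N). \tag{12}$$

Take $N$ copies of all the units. Let copy $k$ of side 1 and copy $l$ of side 2 interact through the block $G(\theta_k-\theta_l)/N$. Put
$$\mathbf x_k(t)=x(t/\eta+\theta_k),\qquad\mathbf y_l(t)=y(t/\eta+\theta_l).$$
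The payoffs (1) are then $u_N(t/\eta+\theta_k)$ and $v_N(t/\eta+\theta_l)$.

It remains to include the offsets. Stack them as $\mathbf f_1,\mathbf f_2$, and let $N_i$ be the number of players on side $i$. Add $\mathbf f_1\mathbf 1^{\mathsf T}/N_2-\mathbf 1\mathbf f_2^{\mathsf T}/N_1$ to the matrix. This adds $\mathbf f_i$ to the payoffs of side $i$, up to multiples of $\mathbf 1$, which the rules ignore. By (12), $(\mathbf x,\mathbf y)$ is the required orbit. ■

### 4.4 Two-player games

The rules (4) are defined for every number of actions, so the units can be placed inside a single player. For a player with rates $a_i,b_i,c_i$ and a finite bound $R_i$, let
$$\nu_i^\star=b_i-\tfrac12a_iR_i-c_i\psi_i(R_i) \tag{13}$$
be the weighted sum of the pure indices.

**Theorem 3** *Let two players use rules of the form (4).*

*(a) If $\nu_1^\star+\nu_2^\star<0$, some finite two-player zero-sum game has a nonconstant, interior, $(R_1,R_2)$-bounded periodic orbit.*

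*(b) Suppose that both rules are pure and $\nu_1^\star+\nu_2^\star>0$. Then in every finite two-player zero-sum game, every interior $(R_1,R_2)$-bounded trajectory settles. At each limit point, a B-G player plays her logit response, and a replicator or imitative B-G player plays an exact best response.*

*Proof:* (a) If both players use only the replicator, matching pennies with small stakes is an example. Otherwise, consider scalar units with state $w>0$ and rule
$$V(w,p)=awp+b(e^{p/\epsilon}-w)+cw(e^{p/\epsilon}-1).$$
This rule satisfies (A2), with
$$S_0=\tfrac a2wp^2+b(\epsilon e^{p/\epsilon}-wp)+cwp\,\psi(p).$$
At $w=1$ we have $p^0=0$, and (2) gives
$$\rho(1,p)=b-\tfrac12ap-c\psi(p).$$
Take $P_i=(-\delta_0,R_i-\delta_0)$ with $\delta_0>0$ small. The sum $\rho_1+\rho_2$ is positive at negative payoffs and negative near the right endpoints. Thus (H1) holds. One of the two rules is not affine, so (H2) holds as well.

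Take the units of Lemma 5 and large integers $N,L$. Each player receives one *active* action for each of her units and each shift $\theta_k$. She also receives $LN$ identical *idle* actions. An active action in state $w$ has probability $w/(LN)$, and the idle actions share the remaining probability equally.

Between active actions use the blocks $L\,G(\theta_k-\theta_l)$, and put zeros in the idle rows and columns. Then add $\mathbf f_1\mathbf 1^{\mathsf T}-\mathbf 1\mathbf f_2^{\mathsf T}$, with zero offsets on idle actions. Up to a common constant, the idle actions of player 1 earn $0$ and her active actions earn the shifts of $f_1+u_N$. The same holds for player 2 with $f_2+v_N$.

For an active action, equation (4) reads
$$\dot w=aw(p-\bar p)+b\big(e^{p/\epsilon}/\Xi-w\big)+cw\big(e^{p/\epsilon}/\Xi'-1\big), \tag{14}$$
where
$$\bar p=\frac{\sum wp}{LN},\qquad\Xi=1+\frac{\sum e^{p/\epsilon}}{LN},\qquad\Xi'=1+\frac{\sum w(e^{p/\epsilon}-1)}{LN}.$$
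The sums run over the player's active actions. So $\bar p$, $\Xi-1$ and $\Xi'-1$ are $O(1/L)$, and they are invariant under the shifts.

We now define $\mathcal R$. Given $(\zeta,d)$, evaluate the right side of (14) for player 1 at $w=x$ and $p=f_1+u+u_N-u_\infty$. Since $\partial_pV>0$, the result equals $V_1(x,\tilde p)$ for a unique $\tilde p=p+O(1/L)$. Set $\mathcal R_1=\tilde p-f_1-u$, and define $\mathcal R_2$ likewise. These maps are continuous, with equi-Lipschitz values of size $O(1/N+1/L)$.

For large $N$ and $L$, Lemma 5 gives a pair $(\zeta,d)$ at which $p=f_1+u_N$ and $f_1+u+d_1=\tilde p$, and similarly for player 2. Every active action then satisfies (14). The idle actions satisfy (4) by symmetry and conservation of probability. For large $L$, all probabilities are positive and all payoffs, measured from that of the idle actions, lie in $P_i$. The orbit is therefore interior and $(R_1,R_2)$-bounded.

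(b) The trajectory settles by Lemma 1 and Theorem 1. At least one player, say player 2, uses the B-G rule. If both do, the rest points are logit equilibria and we are done.

Otherwise, at a rest point, $y$ is the logit response to $x$, and $Ay$ is constant on the support of $x$. Two rest points with the same support satisfy $\langle x-x',A(y-y')\rangle=0$. Strict monotonicity of the logit map then forces $y=y'$. So rest points have finitely many values of $y$. The limit set is connected, and hence $y(t)$ converges to some $y^*$.

If $(Ay^*)_k<(Ay^*)_l$, then $\frac d{dt}\log(x_k/x_l)$ is eventually below a negative constant. Thus $x_k\to0$, and every limit point of $x(t)$ is a best response to $y^*$. ■

**Corollary 1** *Let a replicator player of speed $a$ face a B-G player of speed $b$, at any temperature. Consider interior play in which the replicator player's payoff spread stays at most $R$. If $aR<2b$, such play settles in every two-player zero-sum game. If $aR>2b$, it can be periodic and nonconstant.*

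No separation of time scales is needed below this threshold. On the other hand, taking $R_i$ large in Theorem 3(a) shows that *any* positive weight on an imitative scheme in (4), for either player, admits a periodic orbit in some two-player zero-sum game.

### 4.5 Convergence of proper hybrids

We now let each of two players follow
$$\dot x_k=a\,x_kr_k+b(\beta_k-x_k),\qquad\beta\in\partial\Phi(p)\subset\Delta,\qquad b>0. \tag{15}$$
Here $\Phi$ is convex. We say that it has *smoothing error* $\varepsilon$ if, whenever $\operatorname{sp}(p)\le R$,
$$|\Phi(p)-\max_kp_k|\le\varepsilon,\qquad\langle\beta,p\rangle\ge\max_kp_k-\varepsilon\quad\text{for all }\beta\in\partial\Phi(p).$$
The B-G response has $\varepsilon=\epsilon\log n$. The scheme $\mathcal L_5$ of [16] has $\Phi=(1-\epsilon)\max_kp_k+\frac\epsilon n\sum_kp_k$ and $\varepsilon=\epsilon R$. Convex combinations of these functions are allowed, and exact best response has $\varepsilon=0$.

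**Theorem 4** *In a finite two-player zero-sum game, consider an $(R_1,R_2)$-bounded trajectory of (15), with $R_1,R_2$ finite.*

*(a) If $a_1R_1+a_2R_2<2(b_1+b_2)$, then*
$$\max_k(Ay(t))_k-\min_l(A^{\mathsf T}x(t))_l\le\Lambda\big(e^{-\kappa t}+\varepsilon_1+\varepsilon_2\big),$$
*where $\Lambda,\kappa>0$ depend only on the numbers $a_i,b_i,R_i$.*

*(b) If both players use the B-G response and $a_iR_i\le b_i/6$ for $i=1,2$, then the trajectory settles.*

*Proof:* (a) For one player, let $g=\max_kr_k$ and $\sigma^2=\sum x_kr_k^2$. Put
$$\tilde S=\tfrac a2\sigma^2+b\big(\Phi(p)-\langle x,p\rangle\big),\qquad\tilde C=a\sigma^2+bg .$$
For almost every $t$, we have $\frac d{dt}\Phi(p)=\langle\beta,\dot p\rangle$. Hence
$$\frac{d\tilde S}{dt}-\langle\dot x,\dot p\rangle=\frac{a^2}2\sum x_kr_k^3-\frac{3ab}2\sigma^2+\frac{ab}2\sum\beta_kr_k^2-b^2\sum\beta_kr_k .$$
We have $\sum x_kr_k^3\le R\sigma^2$ and $\sum\beta_kr_k\ge g-\varepsilon$. Since $|r_k|\le g+(g-r_k)$, we also have $\sum\beta_kr_k^2\le R(g+\varepsilon)$. With $\nu^\star=b-aR/2$, it follows that
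$$\frac{d\tilde S}{dt}\le\langle\dot x,\dot p\rangle-\nu^\star\tilde C+O(\varepsilon),\qquad\langle p,\dot x\rangle=\tilde C+O(\varepsilon).$$

Let $\bar\nu=(\nu_1^\star+\nu_2^\star)/2>0$, $\lambda=(\nu_1^\star-\nu_2^\star)/2$ and $\varepsilon=\varepsilon_1+\varepsilon_2$. Let $\operatorname{val}A$ be the value of the game, and set
$$\mathcal E=\tilde S_1+\tilde S_2+\lambda(x^{\mathsf T}Ay-\operatorname{val}A).$$
As in Theorem 1, $\dot{\mathcal E}\le-\bar\nu(\tilde C_1+\tilde C_2)+O(\varepsilon)$.

Now $-g_1\le x^{\mathsf T}Ay-\operatorname{val}A\le g_2$, while $b_1-\lambda\ge\bar\nu$ and $b_2+\lambda\ge\bar\nu$. With $b_0=\min(b_1,b_2)$, we get
$$\min(\bar\nu,b_0)(g_1+g_2)-O(\varepsilon)\le\mathcal E\le\Big(1+\frac{|\lambda|}{b_0}\Big)(\tilde C_1+\tilde C_2)+O(\varepsilon).$$
So $\dot{\mathcal E}\le-\kappa\mathcal E+O(\varepsilon)$ with $\kappa=\bar\nu b_0/(b_0+|\lambda|)$. The duality gap equals $g_1+g_2$, and $\tilde C_i\le a_iR_i^2+b_iR_i$. Gronwall's inequality completes the proof.

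(b) Consider one player, and put $\alpha=a/b$. Her equation is $\dot x_k=b(\beta_k-(1-\alpha r_k)x_k)$, with $|\alpha r_k|\le1/6$ and $e^{-R/\epsilon}\le n\beta_k\le e^{R/\epsilon}$. Eventually, therefore, $x$ stays in a compact subset of $\Delta^\circ$ on which $x_k/x_l\le1.41\,e^{2R/\epsilon}$ for all $k,l$.

Let $r^0$ and $\beta^0$ be the excess payoff and the logit response at $p^0(x)$, and let $s=\operatorname{sp}(p^0(x))$. The rest condition is $\beta_k^0=(1-\alpha r_k^0)x_k$. At the largest and smallest entries of $p^0$, it gives $x_k/x_l\ge e^{s/\epsilon}(1+\alpha s)$. Thus either $s\le2R$ or $1+\alpha s\le1.41$. In both cases $\alpha s\le0.41$, and so $x_k\le2\beta_k^0$ for all $k$.

Put $d=r-r^0$ and $\omega_k=1-\frac\alpha2(r_k+r_k^0)$. Then $\operatorname{sp}(\omega)\le0.3$ and $\omega_k\ge0.7$. By (2),
$$D=b^2\sum_k\omega_kd_k\big(\alpha x_kd_k+\beta_k-\beta_k^0\big).$$
Choose the constant $\tau$ for which $\beta_k=\beta_k^0e^{(d_k-\tau)/\epsilon}$, and let
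$$J=\sum_k(d_k-\tau)(\beta_k-\beta_k^0),\qquad T=\tfrac12\sum_k|\beta_k-\beta_k^0| .$$
Every term of $J$ is nonnegative. Apply Chebyshev's association inequality under $\beta^0$ to the positive parts of $d-\tau$ and $e^{(d-\tau)/\epsilon}-1$, and then to their negative parts. Adding the results gives $T\sum\beta_k^0|d_k-\tau|\le J$.

Since $\sum x_kd_k=0$, we have $|\tau|\le2\sum\beta_k^0|d_k-\tau|$. Consequently
$$D/b^2\ge0.7J-0.3|\tau|T\ge0.1J .$$
Moreover, $J=0$ only if $d=0$, that is, only if the player is at rest. The first identity in (5) does not use (A3). It shows that $S_1+S_2$ is eventually nonincreasing, and LaSalle's principle gives the claim. ■

## 5 SECURITY APPLICATION

Consider a replicator/B-G hybrid with two actions. Let $x$ be the probability of the first action and $p$ its payoff advantage. Formula (2) gives
$$\rho(x,p)=b-\tfrac a2(1-2x)\big(p+p^0(x)\big).$$
The number $p^0(x)$ lies between $0$ and $\epsilon\log\frac x{1-x}$. It is therefore integrable on $(0,1)$, so (A3) holds. It also satisfies $(1-2x)p^0(x)\le0$. Hence $\nu(R)\ge b-aR/2$ at every temperature.

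We apply this to a network version of the game $\mathbf M_1$ of [16], with all players active. Administrator $j$ uses high protection with probability $x_j$, and intruder $k$ attacks strongly with probability $y_k$. They are matched according to a doubly stochastic matrix $W$. The payoff advantages of these two actions are
$$4\sum_kW_{jk}y_k-1\qquad\text{and}\qquad1-2\sum_jW_{jk}x_j,$$
so we may take $R_1=3$ and $R_2=1$. After the intruders' payoffs are doubled, these are the advantages in the zero-sum game with payoff
$$4\sum_{j,k}W_{jk}x_jy_k-\sum_jx_j-2\sum_ky_k .$$
Expressing the intruders' rule in the new units changes its temperature, but not $a_2R_2$ or $b_2$.

Suppose that side $i$ applies $\mathcal L_1$ at rate $\alpha_i$ and $\mathcal L_2$ at rate $b_i$. The scheme $\mathcal L_1$ divides payoffs by at least half their range, so $a_1\le\alpha_1/2$ and $a_2\le\alpha_2$. By Theorem 1, every interior trajectory settles if
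$$\tfrac34\alpha_1+\tfrac12\alpha_2<b_1+b_2 .$$
This covers the equal-weight hybrid, in which $\alpha_i=b_i$. It also covers $\mathcal L_1$ against $\mathcal L_2$ at equal speeds. The ODEs of these two configurations, which were simulated in [16] for one pair of players, thus settle on every such network and at every temperature.

## 6 CONCLUSIONS AND FUTURE WORKS

For the class of rules studied here, convergence against an opponent in all zero-sum network games is decided, apart from the borderline case, by the sum of two indices. Each index is computed from one rule alone. For the smooth pure schemes of [16], the criterion is exact already with two players.

Several questions remain. For two identical replicator/B-G hybrids with arbitrarily many actions, our results only place the critical value of $aR/b$ between $1/6$ and $2$. The threshold under a bound on all matrix entries may exceed the threshold under a bound along play. It would also be useful to know how small the games with periodic orbits can be, and when those orbits attract the stochastic algorithms.
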